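# When One Additional Constraint Preserves the Integrality of Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Precedence constraints $x_j\le x_i$, together with the bounds $0\le x_i\le 1$, define a polytope with integer vertices. This paper determines when the vertices remain integer after one further inequality, with coefficients of either sign, is imposed. For an arbitrary finite partial order and rational data, the question can be decided in polynomial time. Every inequality that cuts through the interior of the polytope without creating a fractional vertex is obtained, by a rooting operation and its dual, from a cardinality constraint on slack variables. If an inequality with relatively prime integer coefficients is of this kind for two consecutive integer right-hand sides, it preserves integrality for every integer right-hand side. When the upper bounds on the variables are dropped, the recognition problem becomes coNP-complete.

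## 1 Introduction

Let $P^{LP}$ be the polytope defined by a collection of precedence constraints, the bounds $0\le x_i\le 1$, and one additional constraint $ax\le\alpha$. Let $P$ be the convex hull of its integer points. Boyd [1988] studied the facets of $P$, starting from the observation that the additional constraint usually destroys the equality $P=P^{LP}$. He also found an exception. Equality survives if the constraint limits the number of maximal elements chosen and no two maximal elements have a common predecessor. Separately, he introduced *rooted* inequalities, in which a constant right-hand side $\gamma$ is replaced by $\gamma x_k$ for a common predecessor $k$.

We ask what all the exceptions are, and whether they can be recognized efficiently. For nonnegative coefficients there is little beyond Boyd's example. Rooted inequalities, however, have coefficients of both signs, and in that generality there are many more exceptions. Their coefficients can be arbitrarily large, and their constraint matrices need not be totally unimodular. Boyd's two constructions nevertheless supply the form of the answer: once roots are removed, every nontrivial exception is a cardinality constraint on slack variables. Which of these cardinality constraints preserve integrality can be decided by examining at most four slacks at a time.

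Later work on $P$, such as Park and Park [1997], van de Leensel, van Hoesel, and van de Klundert [1999], and Boland et al. [2012], has concentrated on facets and lifting. The closest work to ours is that of Hibi and Li [2014], who raised the geometric problem of describing the hyperplanes that cut the precedence polytope without creating vertices. They treated the cube and, for hyperplanes through the origin, disjoint unions of chains. They obtained partial results for binary trees and zigzags. Such hyperplanes are called splits by Herrmann and Joswig [2008]. The present results hold for all partial orders and all hyperplanes. The recognition problem and the dependence on the right-hand side do not appear to have been considered before.

Deciding whether a general polyhedron has integer vertices is coNP-complete (Papadimitriou and Yannakakis [1990]), even for very restricted matrices (Ding, Feng, and Zang [2008]). Grappe and Nicolas-Thouvenin characterize when one added row or column leaves the incidence matrix of a directed graph totally unimodular. For integer data, total unimodularity is sufficient for $P=P^{LP}$ but not necessary. Hallam and Machacek [2022] study a question from toric geometry that, for orders with a greatest element, reduces to ours. Their algorithm is polynomial when a parameter of the order is bounded, and we remove this restriction.

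Section 2 fixes notation. Section 3 normalizes the constraint and settles the nonnegative case. Section 4 studies the edges along which $ax$ changes by more than one unit. Section 5 derives the classification, and Section 6 gives the algorithm and the hardness result.

## 2 Background and Notation

Let $(V,\preceq)$ be a partially ordered set with $n$ elements and let $\mathcal L$ be its set of lower ideals. Write $\ell(i)=\{j\in V:j\preceq i\}$ and $u(i)=\{j\in V:i\preceq j\}$. The incidence vector of $S$ is $x^S$, and the *weight* of $S$ is $a(S)=\sum_{i\in S}a_i$. The *support* is the set $\{i:a_i\ne0\}$. Connectedness and components of a subset of $V$ refer to the graph joining comparable elements. Connected sets are nonempty.

Adjoin to $V$ a least element $\bot$ and a greatest element $\top$, with $x_\bot=1$ and $x_\top=0$. An *arc* is a pair $e=(i,j)$ in which $j$ covers $i$ in the enlarged order, and its *slack* is $s_e(x)=x_i-x_j$. With $E$ the set of arcs, the precedence polytope, or order polytope, is
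$$O=\{x\in\mathbb R^V: s_e(x)\ge 0 \text{ for all } e\in E\}.$$
This system is totally unimodular. Its vertices are the vectors $x^S$ with $S\in\mathcal L$, and we identify $S$ with $x^S$. The ideal $S$ *cuts* $e$ if $s_e(x^S)=1$, and $\delta(S)$ is the set of arcs it cuts.

The following fact is part of the known face structure of $O$ (Geissinger [1981], Stanley [1986]; the statement on edges is Lemma 2.2 of Hibi and Li [2014]).

**Proposition 1** *Let $S,T\in\mathcal L$. Each component of $S\triangle T$ lies in $S-T$ or in $T-S$. The smallest face of $O$ containing $S$ and $T$ is a cube, whose vertices are the sets $S\triangle D$ with $D$ a union of components of $S\triangle T$. In particular, $S$ and $T$ are joined by an edge if and only if $S\triangle T$ is connected.*

**Proof:** No element of $S-T$ is comparable with an element of $T-S$. Consider the face on which $x$ equals $1$ on $S\cap T$, equals $0$ outside $S\cup T$, and is constant on each component of $S\triangle T$. The constants can be chosen independently in $[0,1]$, so this face is a cube. Its center is the midpoint of $x^S$ and $x^T$. □

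## 3 The Problem

Given $a\in\mathbb R^V$ and $\alpha\in\mathbb R$, put $f(x)=ax-\alpha$ and $f(S)=a(S)-\alpha$, so that $P^{LP}=\{x\in O:f(x)\le 0\}$. Call the constraint *exact* if $P^{LP}$ has no fractional vertex, that is, if $P=P^{LP}$.

**The Exactness Problem:** Given $(V,\preceq)$ and rational $a$ and $\alpha$, decide whether $ax\le\alpha$ is exact.

An edge of $O$ is *crossing* if $f$ is negative at one end and positive at the other. The constraint is exact if and only if there is no crossing edge. We call the constraint *proper* if $\min f<0<\max f$, where minima and maxima are always taken over $O$. A constraint that is not proper is trivially exact.

Two symmetries preserve exactness. *Negation* replaces $f$ by $-f$. *Duality* reverses the order and replaces $x$ by $\mathbf 1-x$, so that $V-S$ receives the value $f(S)$.

**Property 1** The data $a$ and $\alpha$ are integer, and whenever $S,T\in\mathcal L$ satisfy $f(S)<0<f(T)$, every component of $S\triangle T$ has weight $-1$, $0$, or $1$.

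**Theorem 1** *A proper constraint is exact if and only if a positive multiple of it satisfies Property 1. The coefficients $a_i$ of that multiple are relatively prime.*

**Proof:** Under Property 1, the ends of a crossing edge would differ in a single component with weight of absolute value at least $2$. So there is no crossing edge. Moreover, by properness some component has weight $\pm1$, so the $a_i$ are relatively prime.

Now assume the constraint is exact. We claim that every face $F$ on which $f$ takes both signs satisfies
$$f(\mathbb Z^V\cap\operatorname{aff}F)=f(\mathbb Z^V).\tag{1}$$
It suffices to compare $F$ with a face $F'$ of which it is a facet. Choose an arc $e$ with $\operatorname{aff}F=\operatorname{aff}F'\cap\{s_e=0\}$. The set $F'\cap\{f=0\}$ is a face of $P^{LP}$, and it meets the relative interior of $F'$, where $s_e>0$. It therefore has an integer vertex $z$ with $s_e(z)=1$. Likewise $F\cap\{f=0\}$ has an integer vertex $z_0$. For any integer $x\in\operatorname{aff}F'$, the point $x-s_e(x)(z-z_0)$ is an integer point of $\operatorname{aff}F$ with the same value of $f$. This proves (1).

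Let $f(S)<0<f(T)$ and let $F$ be the cube of Proposition 1. After complementing coordinates of the cube, $f$ has the form $w_0+\sum w_it_i$ on $F$, where only terms with $w_i>0$ are listed. An edge path from $S$ to $T$ in $F$ contains a vertex $t$ with $f=0$. Since $f$ takes both signs, some listed coordinate of $t$ is $1$ and some is $0$.

Suppose $t_i=1$ and $t_j=0$. Switching these two coordinates produces a square with values $0$, $-w_i$, $w_j-w_i$, $w_j$ in cyclic order. As no edge is crossing, $w_i=w_j$. Hence all listed $w_i$ have a common value $c$, as in Hibi and Li's result for the cube, and $f(\mathbb Z^V\cap\operatorname{aff}F)=c\mathbb Z$. By (1), $f(\mathbb Z^V)=c\mathbb Z$. Thus $c$ does not depend on $S$ and $T$, and $f/c$ satisfies Property 1. □

**Corollary 1** *Assume $a\ge0$ and $0<\alpha<a(V)$. Then $P=P^{LP}$ if and only if the nonzero $a_i$ have a common value $c$, the ratio $\alpha/c$ is an integer, and each component of $V$ contains at most one element of the support.*

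**Proof:** For necessity, apply Theorem 1 with $S=\emptyset$ and $T=V$. Conversely, under these conditions every connected set has weight $0$ or $c$. □

In particular, the hypothesis on common predecessors in Boyd's Theorem 2 is necessary as well as sufficient.

## 4 Long Edges

Throughout this section $a$ and $\alpha$ are integer. A *direction* at $S\in\mathcal L$ is a connected set $D$ with $S\triangle D\in\mathcal L$. Its *gain* is $f(S\triangle D)-f(S)$. A direction is either contained in $S$ or disjoint from $S$, and those disjoint from $S$ are the connected lower ideals of $V-S$. The components of $S\triangle T$ are directions at $S$, and their gains sum to $f(T)-f(S)$.

A direction, and the corresponding edge, is *long* if its gain has absolute value at least $2$. If there are no long edges, the constraint is exact for every integer right-hand side. An exact constraint may still have long edges that do not cross its hyperplane. The next two propositions allow such edges to be moved toward the hyperplane.

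**Proposition 2** *Let $W\subseteq V$, let $A$ and $B$ be disjoint lower ideals of $W$, and let $C$ be a connected lower ideal of $W$ with $a(C)\ge2$. If every component of $C-A$ and of $C-B$ has weight at most $1$, then some component $Y$ of $C-(A\cup B)$ has $a(Y)\le0$ and touches both $A$ and $B$.*

Here $Y$ *touches* $A$ if some element of $Y$ is comparable with some element of $A$.

**Proof:** The hypotheses imply that $C$ meets both $A$ and $B$. Form a bipartite multigraph whose nodes are the components of $C-A$ on one side and the components of $C-B$ on the other. For each component $Y$ of $C-(A\cup B)$, place a link of weight $a(Y)$ between the two nodes containing $Y$.

This multigraph is connected. Indeed, $C$ is connected, and two nodes with a common element are linked. Also, two comparable elements of $C$ lie in a common node, because $A$ does not touch $B$. By inclusion and exclusion,
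$$a(C)=(\text{total weight of the nodes})-(\text{total weight of the links}).\tag{2}$$

A link $Y$ that does not touch $A$ is itself a component of $C-B$, and that node has degree one. Delete both the link and the node, and do the same for links that do not touch $B$. This preserves connectedness and (2). If every remaining link had weight at least $1$, then $a(C)$ would be at most the number of nodes minus the number of links. In a connected multigraph this is at most $1$, a contradiction. □

**Proposition 3** *Let $C$ be a direction at $S$, disjoint from $S$, with gain at least $2$. Let $A$ and $B$ be distinct components of $S\triangle T$, for some $T\in\mathcal L$, each with gain $-1$ at $S$. Then one of the following holds.*

*(i) There is a direction at $S\triangle A$ or at $S\triangle B$ with gain at least $2$.*

*(ii) There is a direction $D\subseteq A\cup B\cup C$ at $S$, disjoint from $S$, with gain at most $-2$.*

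**Proof:** Suppose $A\subseteq S$, so that $a(A)=1$. If $A$ touches $C$, then $A\cup C$ is a direction at $S-A$. Otherwise $C$ is a direction at $S-A$. In both cases (i) holds, and the same argument applies if $B\subseteq S$.

We may therefore assume that $A$ and $B$ are lower ideals of $V-S$. The components of $C-A$ are directions at $S\cup A$, and those of $C-B$ are directions at $S\cup B$. If (i) fails, Proposition 2 supplies a set $Y$, and $D=A\cup B\cup Y$ satisfies (ii). □

**Theorem 2** *Let $a$ have relatively prime integer entries and let $\alpha$ be an integer. If $ax\le\alpha$ and $ax\le\alpha+1$ are both proper and exact, then there are no long edges. Consequently $ax\le\beta$ is exact for every integer $\beta$.*

**Proof:** Both constraints satisfy Property 1. A long edge crosses neither hyperplane, so it has $f\ge1$ at both ends or $f\le0$ at both ends. Replacing $f$ by $1-f$ if necessary, assume there is a long edge of the first kind. Choose one whose smaller value $h=f(S)\ge1$ is least. By duality, assume its direction is disjoint from $S$.

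Take $T$ with $f(T)<0$. By Property 1, at least two components of $S\triangle T$ have gain $-1$. Either conclusion of Proposition 3 gives a long edge with one value at least $1$ and the other less than $h$. This edge is again of the first kind, contrary to the choice of $h$. □

A single right-hand side gives nearly the same conclusion if it lies at least two units from both extremes. Call $S\in\mathcal L$ *null* if $f(S)=0$ and $S$ contains either none or all of the support.

**Theorem 3** *Assume Property 1 holds, $\min f\le-2$, and $\max f\ge2$.*

*(a) If $f(S)=0$ and $S$ is an end of a long edge, then $S$ is null, and $S$ has long directions with gains of both signs.*

*(b) Every long edge has a null end. In particular, there are no long edges unless $\alpha=0$ or $\alpha=a(V)$.*

**Proof:** (a) By negation and duality, assume $S$ has a direction $C$, disjoint from $S$, with gain at least $2$.

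No direction $D\subseteq S$ has negative gain. Otherwise $a(D)\ge1$, the ideals $S-D$ and $S\cup C$ have opposite signs, and their symmetric difference has $C$ or $C\cup D$ as a component. This contradicts Property 1. It follows that $f(R)\ge0$ for every lower ideal $R\subseteq S$.

Take $T$ with $f(T)\le-2$. The components of $S\triangle T$ with negative gain are disjoint from $S$. Either one of them has gain at most $-2$, or two of them, $A$ and $B$, have gain $-1$. In the latter case $f(S\cup A)<0<f(S\cup C)$, so the components of $C-A$ have weight at most $1$ by Property 1. The same holds for $C-B$. Proposition 2 then gives a direction $A\cup B\cup Y$ with gain at most $-2$.

In either case $S$ has a direction, disjoint from $S$, with gain at most $-2$. The argument used above for $C$, applied to $-f$, now gives $f(R)\le0$ for every lower ideal $R\subseteq S$. Thus $f$ vanishes on all these ideals. For $i\in S$ we obtain $a_i=f(\ell(i))-f(\ell(i)-\{i\})=0$, so $S$ is null.

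(b) By (a), it suffices to exclude long edges on which $f$ is nonzero at both ends. By negation, assume there is one with both ends positive. Choose one whose smaller value $h=f(S)\ge1$ is least, and by duality assume its direction $C$ is disjoint from $S$. Take $T$ with $f(T)\le-2$. By Property 1, $S\triangle T$ has components $D_1,\dots,D_{h+2}$ of gain $-1$. Each of them meets the support.

Suppose $h=1$. Conclusion (ii) of Proposition 3 would give a crossing edge, so (i) holds for every pair from $D_1,D_2,D_3$. Hence two of the ideals $S\triangle D_i$, say those with $i=1,2$, are ends of long edges. Both have $f=0$, so both are null by (a). They agree on $D_3$, so either both contain the support or both avoid it. But they disagree on $D_1$, a contradiction.

Suppose $h\ge2$. Conclusion (i) would contradict the choice of $h$. Applying Proposition 3 to the pairs $D_1,D_2$ and $D_3,D_4$ therefore gives directions
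$$D\subseteq D_1\cup D_2\cup C,\qquad D'\subseteq D_3\cup D_4\cup C,$$
both disjoint from $S$ and with gain at most $-2$. By exactness and the choice of $h$, we have $f(S\cup D)=f(S\cup D')=0$. These two ideals are null and meet the support, so both contain it. Their intersection lies in $S\cup C$, which therefore also contains the support. Thus $f(S\cup C)=f(S\cup D)=0$, whereas $f(S\cup C)\ge h+2$. □

## 5 Three Classes of Constraints

An element $k\in V$ is a *lower root* if $\alpha=0$ and the support lies in $u(k)$. The constraint then reads
$$\sum_{i\succ k}a_ix_i\le\gamma x_k,\qquad \gamma=-a_k,$$
which is the form of Boyd's rooted inequalities. To *remove* the root, delete $\ell(k)$ from $V$ and replace $\gamma x_k$ by $\gamma$. Dually, $k$ is an *upper root* if $\alpha=a(V)$ and the support lies in $\ell(k)$. It is removed by deleting $u(k)$ and keeping $\alpha$.

Removing a root amounts to restricting to the face $x_k=1$ or $x_k=0$, respectively, and $f$ vanishes at all vertices outside that face. Removal therefore changes neither properness nor the set of crossing edges. It remains to describe the exact constraints without roots.

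**Theorem 4** *A proper constraint that satisfies Property 1 and has no root belongs to at least one of the following classes.*

*I. There are no long edges, so that $ax\le\beta$ is exact for every integer $\beta$.*

*II. Either $\min f=-1$ or $\max f=1$.*

*III. We have $\min f=-2$, $\max f=2$, and $\alpha\in\{0,a(V)\}$, and every long edge has a null end.*

**Proof:** Assume the constraint is in neither class I nor class II. Then Theorem 3 applies, and it remains only to show that $|f|\le2$ on $O$.

By duality, assume that $\alpha=0$ and that some long edge has an end avoiding the support. Let $S$ be maximal among lower ideals that avoid the support and are ends of long edges. Put $W=V-S$. As $W$ contains the support and there is no lower root, $W$ has at least two minimal elements. We need two observations.

First, let $S'\supsetneq S$ be a lower ideal and let $D$ be a long direction at $S'$ disjoint from $S'$. Then
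$$f(S'\cup D)=0.\tag{3}$$
Indeed, $S'$ meets the support by the maximality of $S$, and it does not contain the support because $a(D)\ne0$. So the null end of this edge is $S'\cup D$.

Second, a connected lower ideal $C$ of $W$ with $|a(C)|\ge2$ contains every minimal element $z$ of $W$. Otherwise $C$ is a long direction at $S\cup\{z\}$, and (3) gives $a_z=-a(C)$. Then $S\cup\{z\}$ and $S\cup C$ have opposite signs and $C$ is a component of their symmetric difference, contrary to Property 1.

Now suppose $f(T)\ge3$ for some $T\in\mathcal L$. The case $f(T)\le-3$ follows by negation. The set $X=T-S$ is a lower ideal of $W$ with $a(X)\ge3$.

Assume first that some component of $X$ has weight at least $2$. This component contains all minimal elements of $W$, so $X$ is connected. Choose distinct minimal elements $z$ and $z'$, and let $R$ be the component of $X-\{z\}$ containing $z'$. The set $X-R$ consists of $z$ and the other components of $X-\{z\}$, so it is a connected lower ideal of $W$. It omits $z'$, and hence has weight at most $1$. Thus $a(R)\ge2$, and $R$ is a long direction at $S\cup(X-R)$. By (3), $a(X)=f(S\cup X)=0$, a contradiction.

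Otherwise $X$ has three components $D_1,D_2,D_3$ of weight $1$. Put $A=D_1$ and $B=D_2\cup D_3$. By Theorem 3(a), there is a connected lower ideal $C$ of $W$ with $a(C)\le-2$. The value of $f$ is negative at $S\cup C$ and positive at $S\cup A$ and $S\cup B$. By Property 1, the components of $C-A$ and $C-B$ have weight at least $-1$.

Proposition 2, applied to $-a$, gives a component $Y$ of $C-(A\cup B)$ with $a(Y)\ge0$ that touches $D_1$ and, say, $D_2$. Then $D_1\cup D_2\cup Y$ is a direction at $S\cup D_3$. The values at the ends of this edge are $1$ and at least $3$, contrary to Theorem 3(b). □

All three classes have a common algebraic form. Let $a$ and $\alpha$ be integer and put $K=-\min f$. By linear programming duality and total unimodularity, there is an integer vector $y\ge0$ such that, identically in $x$,
$$f(x)=\sum_{e\in E}y_es_e(x)-K.\tag{4}$$
A basic optimal dual solution is such a vector. It has at most $n$ nonzero entries and can be found in polynomial time.

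**Theorem 5** *Assume the constraint is proper, satisfies Property 1, and has no root. Negate $f$ if necessary so that $K\le\max f$. Then every nonnegative integer $y$ satisfying (4) has entries $0$ and $1$ only. Thus the hyperplane of the constraint is*
$$\sum_{e\in M}s_e(x)=K$$
*for some set $M$ of arcs.*

**Proof:** Suppose $y_e\ge2$ for $e=(i,j)$. Let $S$ minimize $f$, so that $S$ does not cut $e$. Some lower ideal cuts $e$; let $T$ be any such ideal. Since $s_e$ is affine, $S\triangle D$ cuts $e$ for some component $D$ of $S\triangle T$. By (4), $D$ has gain at least $2$.

This excludes class I, and Property 1 gives $f(T)\le0$. On the other hand $f(T)\ge2-K$, which excludes class II. We are therefore in class III, and $f$ vanishes on every lower ideal cutting $e$.

If $v\notin\ell(i)\cup u(j)$, then $\ell(i)\cup\ell(v)$ is a lower ideal cutting $e$, and it remains one when $v$ is deleted. Hence $a_v=0$, and the support lies in $\ell(i)\cup u(j)$.

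A vertex with $f\ne0$ has either $x_i=x_j=0$ or $x_i=x_j=1$. If only the second kind occurs, then $j\in V$ and $f$ vanishes on all lower ideals omitting $j$, which makes $j$ a lower root. Dually, if only the first kind occurs, $i$ is an upper root. So both kinds occur, and $i,j\in V$.

Since both signs also occur, there are lower ideals $R$ and $R'$ of opposite signs with $i,j\notin R$ and $i,j\in R'$. Every support element of $R\triangle R'$ lies in the component containing $i$ and $j$. That component has weight $f(R')-f(R)$, of absolute value at least $2$, contrary to Property 1. □

Boyd's cardinality constraint has this form, with $M$ the set of arcs entering $\top$. Each of the following constraints is exact, has no root, and lies in the class indicated.

*Class I.* Let $1\prec2\prec4$ and $1\prec3\prec4$, with $5$ isolated. Every direction for
$$x_1-x_2+x_4+x_5\le1$$
has weight $0$ or $\pm1$, because a direction containing $1$ and $4$ contains $2$. The constraint matrix is not totally unimodular: this row and the rows of the arcs $(1,3)$ and $(3,4)$ have determinant $\pm2$ on columns $1,3,4$.

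*Class II but not class I.* Let $m\ge3$, let $1,\dots,m\prec t$, and let $z$ be isolated. For
$$x_1+\dots+x_m-(m-1)x_t+x_z\le1,$$
the only lower ideal with $f<0$ is $\emptyset$, and all its neighbors have $f=0$. The constraint is exact, but it is not exact with right-hand side $2$. So one right-hand side does not suffice in Theorem 2.

*Class III but neither of the others.* In Figure 1, a long direction contains $3$ and $6$, or $4$ and $7$. Being connected, it contains both minimal elements. Every long edge therefore has the null end $\emptyset$.

```
3   4   5   6   7
 \  |  / \  |  /
    1       2
```

Constraint: $x_3-x_4+x_6-x_7\le0$

*Figure 1. An exact constraint of class III*

## 6 Recognition

Theorems 2 and 4 reduce the exactness problem to right-hand sides within two units of an extreme value. These can be tested directly.

Let $y\ge0$ be an integer vector on $E$, let $M=\{e:y_e>0\}$, and put $g(S)=\sum_{e\in\delta(S)}y_e$. An edge *crosses level $k$* if $g<k$ at one end and $g>k$ at the other.

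For $A\subseteq M$, the lower ideals $S$ with $\delta(S)\cap M=A$ are closed under intersection. Let $S_A$ be the smallest one, if any exists. To compute it, start from $\bot$ and the lower ends of the arcs of $A$, and close downward along all arcs and upward along the arcs of $M-A$. Then $S_A$ exists exactly when the closure contains neither $\top$ nor the upper end of an arc of $A$, and it consists of the elements of $V$ reached.

For $B\subseteq M$, let $T_B=V-\bigcup_{(i,j)\in B}u(j)$. If $D$ is a component of $T_B-S_A$, then $S_A$ and $S_A\cup D$ are joined by an edge. We call it a *candidate* of the pair $A,B$.

**Proposition 4** *Let $k$ be a positive integer. If some edge has ends $S\subset T$ with $g(S)<k<g(T)$, then some candidate of a pair with $|A|\le k-1$ and $|B|\le k+1$ crosses level $k$.*

**Proof:** Let $A=\delta(S)\cap M$. Choose $B\subseteq\delta(T)\cap M$ with at most $k+1$ arcs and $\sum_{e\in B}y_e\ge k+1$. Then $|A|\le k-1$, $g(S_A)=g(S)$, and $S_A\subseteq S\subset T\subseteq T_B$. Let $D$ be the component of $T_B-S_A$ containing the connected set $T-S$.

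Consider $(i,j)\in B$. The ideal $S_A\cup D$ lies in $T_B$ and so omits $j$. Either $i\in T-S\subseteq D$, or the arc is cut by $S$ and hence by $S_A$. In both cases $S_A\cup D$ cuts the arc. Thus $g(S_A\cup D)\ge k+1$. □

Edges on which the larger ideal has the smaller value are handled by applying Proposition 4 to the dual order. For $k=1$ the result is a condition on pairs of arcs which, with Theorem 5, describes class II explicitly.

**Corollary 2** *Let $M\subseteq E$. Assume some lower ideal cuts no arc of $M$, and let $S_0$ and $S_1$ be the smallest and largest such ideals. Then $\sum_{e\in M}s_e(x)\le1$ is exact if and only if there are no distinct arcs $(i,j),(i',j')\in M$ such that*

- *$i$ and $i'$ lie in one component of $V-(S_0\cup u(j)\cup u(j'))$, or*
- *$j$ and $j'$ lie in one component of $S_1-(\ell(i)\cup\ell(i'))$.*

**Proof:** If $D$ is a component as in the first condition, then $S_0\cup D$ cuts both arcs and is joined to $S_0$ by a crossing edge. The second condition is dual. Conversely, the proof of Proposition 4 with $k=1$ and $A=\emptyset$, in the given or the dual order, turns any crossing edge into such a pair. □

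**Algorithm 1**

**Input:** A finite partially ordered set $(V,\preceq)$ and a rational constraint $ax\le\alpha$.

**Output:** Whether the constraint is exact.

1. If the constraint is not proper, return *exact*.
2. While there is a root, remove it.
3. Scale the constraint by a positive number so that the $a_i$ are relatively prime integers. If $\alpha$ is not an integer, return *not exact*.
4. Negate $f$ if necessary so that $K=-\min f\le\max f$. Compute a basic solution $y\ge 0$ of (4).
5. If $K\le2$, return *exact* if and only if no edge crosses level $K$.
6. If $K\ge3$, return *exact* if and only if no edge crosses level $1$ or level $2$.

**Theorem 6** *Algorithm 1 solves the exactness problem in polynomial time. If $P\ne P^{LP}$, a fractional vertex of $P^{LP}$ can also be found in polynomial time.*

**Proof:** Steps 1 and 2 have already been justified, and step 3 follows from Theorem 1. Since $g=f+K$, step 5 tests for crossing edges.

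Suppose $K\ge3$. If the constraint is exact, Theorem 4 places it in class I, so no edge crosses any integer level. Conversely, if no edge crosses level $1$ or level $2$, the constraints $g\le1$ and $g\le2$ are exact. They are proper because $g$ ranges from $0$ to at least $6$. By Theorem 2, $g\le K$ is exact.

Steps 1 to 4 require at most $n$ root removals and a fixed number of linear programs. In steps 5 and 6 we have $k\le2$ and $|M|\le n$. Proposition 4 therefore leaves at most a constant times $n^4$ pairs $A,B$, each examined by graph search.

To find a fractional vertex, repeatedly fix a minimal element at $1$ or a maximal element at $0$ and delete it, provided the resulting instance is still not exact. Any crossing edge other than the one joining $\emptyset$ to the whole set permits such a deletion. When no deletion is possible, that edge is therefore crossing. Its intersection with $f=0$, together with the fixed values, is the required vertex. □

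One special case is the question of Hallam and Machacek [2022] for the order obtained by adjoining a greatest element to $V$. Their Gorenstein condition asks for weights under which every connected lower ideal of $V$ has weight $1$. The equations $a(\ell(i))=1$ determine $a$. The condition holds exactly when $a(S)\ge1$ for every nonempty $S\in\mathcal L$ and $ax\le1$ is exact. It can thus be tested with $n$ linear programs and Algorithm 1.

We close by showing that Theorem 6 depends on the upper bounds, and not merely on the total unimodularity of the precedence constraints. Related hardness results for circulations with one additional constraint were given by Boros et al. [2011].

**Theorem 7** *Given $(V,\preceq)$ and $a\in\mathbb Z^V$, it is coNP-complete to decide whether all vertices of*
$$Q=\{x\ge0:\ x_j\le x_i\text{ for } i\preceq j,\ \ ax\le1\}$$
*are integer.*

**Proof:** By Proposition 1, the extreme rays of the cone of $O$ at the origin are spanned by the vectors $x^C$ with $C$ a connected lower ideal. The vertices of $Q$ are therefore $0$ and the points $x^C/a(C)$ with $a(C)>0$. So $Q$ has a fractional vertex if and only if some connected lower ideal has weight at least $2$. In particular, the problem is in coNP.

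We reduce from set cover (Karp [1972]). Let $\mathcal F$ be a family of sets with union $U$, and let $k$ be a positive integer. Take $V$ to be the disjoint union of $U$, $\mathcal F$, and one element $r$. Place each $F\in\mathcal F$ above $r$ and above its own members. Give weight $1$ to the elements of $U$, weight $-1$ to those of $\mathcal F$, and weight $k+2-|U|$ to $r$.

The connected lower ideals are the singletons in $U$ and the sets $\{r\}\cup\mathcal G\cup\bigcup\mathcal G$ with $\mathcal G\subseteq\mathcal F$. A set of the latter kind has weight
$$k+2-|\mathcal G|-\Bigl|U-\bigcup\mathcal G\Bigr|.$$
Each uncovered element can be covered by one more set. Hence this weight is at least $2$ for some $\mathcal G$ if and only if $U$ can be covered by at most $k$ members of $\mathcal F$. □

We do not know whether Theorem 6 extends to two additional constraints.

## References

N. Boland, A. Bley, C. Fricke, G. Froyland, and R. Sotirov [2012]. Clique-based facets for the precedence constrained knapsack problem. *Mathematical Programming* 133, 481–511.

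E. Boros, K. Elbassioni, V. Gurvich, and H. R. Tiwary [2011]. The negative cycles polyhedron and hardness of checking some polyhedral properties. *Annals of Operations Research* 188, 63–76.

E. A. Boyd [1988]. Polyhedral results for the precedence-constrained knapsack problem. Technical report, revised December 1988. Journal version: *Discrete Applied Mathematics* 41 (1993), 185–201.

G. Ding, L. Feng, and W. Zang [2008]. The complexity of recognizing linear systems with certain integrality properties. *Mathematical Programming* 114, 321–334.

L. Geissinger [1981]. The face structure of a poset polytope. *Proceedings of the Third Caribbean Conference on Combinatorics and Computing*.

R. Grappe and J. Nicolas-Thouvenin. Total unimodularity: adding a row or a column to the incidence matrix of a directed graph. *Operations Research Letters*.

J. Hallam and J. Machacek [2022]. Gorenstein braid cones and crepant resolutions. arXiv:2112.15308.

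S. Herrmann and M. Joswig [2008]. Splitting polytopes. arXiv:0805.0774.

T. Hibi and N. Li [2014]. Cutting convex polytopes by hyperplanes. arXiv:1402.3805.

R. M. Karp [1972]. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 85–103.

R. L. M. J. van de Leensel, C. P. M. van Hoesel, and J. J. van de Klundert [1999]. Lifting valid inequalities for the precedence constrained knapsack problem. *Mathematical Programming* 86, 161–185.

C. H. Papadimitriou and M. Yannakakis [1990]. On recognizing integer polyhedra. *Combinatorica* 10, 107–109.

K. Park and S. Park [1997]. Lifting cover inequalities for the precedence-constrained knapsack problem. *Discrete Applied Mathematics* 72, 219–241.

R. P. Stanley [1986]. Two poset polytopes. *Discrete & Computational Geometry* 1, 9–23.
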